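# The $k$-edge connected subgraph problem for even $k$: half-integrality and a complete description beyond series–parallel graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $k$ be even, and let $P(G,k)$ be the cut relaxation of the $k$-edge connected subgraph polytope. We prove that $P(G,k)$ is half-integral for every choice of edge multiplicities if and only if $G$ has neither the prism nor the 2-sum of two copies of $K_4$ as a minor. For these graphs and all even $k$, we give a complete linear description of the $k$-edge connected subgraph polytope in the original variables. The proof rounds an optimal fractional solution along one odd cycle and one shortest path. On the same graphs, it yields an algorithm that is polynomial when $k$ and the multiplicities are written in binary. We show that this version of the problem is NP-hard on planar graphs of treewidth 3.

*Keywords:* $k$-Edge connected graph; Polytope; Half-integrality; Excluded minor; Odd cycle

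## 1. Introduction and notation

Let $G=(V,E)$ be a graph with edge weights $w\in\mathbb R^E$. The *$k$-edge connected subgraph problem* ($k$ECSP) asks for a minimum weight set of edges that has at least $k$ edges in every cut. It models the design of a network that must withstand $k-1$ link failures. We write $k\mathrm{ECSP}(G)$ for the convex hull of the incidence vectors of the feasible sets. These vectors are the integer points of the polytope $P(G,k)$ defined by

$$0\le x(e)\le 1\qquad (e\in E),\tag{1}$$

$$x(\delta(S))\ge k\qquad(\emptyset\ne S\subsetneq V).\tag{2}$$

Complete descriptions of $k\mathrm{ECSP}(G)$ are rare. After work of Cornuéjols et al. [9], Mahjoub [19] and Chopra [7], Didi Biha and Mahjoub [10] obtained one for series–parallel graphs and every $k$. For even $k$ it consists of (1) and (2). Chen et al. [6] and Barbato et al. [2] strengthened these results to box-total dual integrality, which holds only for series–parallel graphs. For $k=2$, Barahona and Mahjoub [1] described the polytope of a Halin graph. Several families of facets are known for general $k$ [3]. However, we know of no complete description, valid for all even $k$ and all multiplicities, on a class of graphs that contains $K_4$.

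A second line of work concerns the extreme points of the relaxation, which can have large denominators [5,20]. Fonlupt and Mahjoub [16] characterized the graphs for which $P(G,2)$ is integral. Conforti et al. [8], extending work of Fonlupt and Naddef [17], did so for the relaxation without upper bounds.

Didi Biha and Mahjoub [11] began the study of general $k$. They showed that a minimal fractional extreme point determined by degree cuts and bounds is half-integral, and that its fractional edges form an odd cycle. They also proved that $P(G,k)$ is integral on a class $\Gamma$ of graphs whose edges are covered by three nodes. The definition of $\Gamma$ bounds certain multiplicities by $\lfloor k/2\rfloor$, so that the degree cuts imply all other cuts.

Our starting point is that such a bound can be dispensed with. Every cut with a shore that induces a tree can be expressed through degree conditions, provided that an edge may contribute different amounts to its two ends.

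Let $K_4\oplus K_4$ be the graph on $s,t,p,q,p',q'$ with the edges $pq$, $p'q'$ and all edges between $\{s,t\}$ and the other four nodes. The *prism* consists of two triangles joined by a perfect matching. Let $\mathcal H$ be the class of graphs with neither of these as a minor. It contains the series–parallel graphs, the wheels, $K_5$ and all graphs whose edges are covered by three nodes. It is closed under subdividing edges and adding parallel edges. For even $k$ we prove the following.

- The class $\mathcal H$ consists exactly of the graphs whose relaxation is half-integral for all multiplicities (Theorem 3.4).
- On $\mathcal H$, the polytope $k\mathrm{ECSP}(G)$ is described by (1), (2) and one further family of inequalities (Theorem 4.3). When $k$ grows, some facets need exponentially large coefficients, already on wheels (Theorem 4.4).
- On $\mathcal H$, the problem is polynomial when $k$ and the multiplicities are given in binary (Theorem 5.1).

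The graphs of $\mathcal H$ have bounded treewidth, so for fixed $k$ the problem can be solved on them by dynamic programming; see [4]. Theorem 5.2 shows that bounded treewidth does not suffice for binary data, unless P = NP.

The method has some antecedents. Degree conditions with signed contributions are those of bidirected matching [14], which also underlies the treatment of special tree augmentation instances in [15]. The rounding step resembles the theorem of Veselov and Chirkov [23] on bimodular programs, although our cut matrices need not be bimodular.

Section 2 reduces the problem to a convex one on a graph without two disjoint cycles. Section 3 describes its fractional optima. Section 4 describes the polytope, Section 5 treats large multiplicities, and Section 6 contains some remarks.

Throughout, $k=2h$ with $h$ a positive integer. Graphs are connected and loopless, and may have parallel edges. Cycles are called *disjoint* if they share no node. For disjoint node sets, $[S,S']$ is the set of edges between them. We write $\overline S$ for the complement of $S$ and put $\delta(S)=[S,\overline S]$. A nonempty proper node set $S$ is *tight* for $x$ if $x(\delta(S))=k$, and *violated* if $x(\delta(S))<k$. It *splits* $W$ if both $W\cap S$ and $W\setminus S$ are nonempty. We put $t^+=\max\{t,0\}$. For $x\ge0$, we use the standard fact that $x(\delta(S))+x(\delta(W))$ is at least each of

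$$x(\delta(S\cap W))+x(\delta(S\cup W)),\qquad x(\delta(S\setminus W))+x(\delta(W\setminus S)).$$

## 2. Reduction operations

Both $P(G,k)$ and $k\mathrm{ECSP}(G)$ are products of the corresponding polytopes of the blocks of $G$. Both are empty unless $G$ is $k$-edge connected. We may therefore work with a single $k$-edge connected block.

A *network* is a graph with two terminals, built from single edges by series and parallel compositions.

**Lemma 2.1.** *Every block of a graph of $\mathcal H$ is either a network, or is obtained from a simple 3-connected graph $H$ without two disjoint cycles by replacing each edge $e$ with a network $N_e$.*

**Proof.** A block with at least three edges is a tree of 2-sums of cycles, bundles of parallel edges and simple 3-connected graphs [22]. If at most one piece is 3-connected, Duffin's description of series–parallel graphs [13] gives the required networks.

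Every edge $uv$ of a 3-connected graph lies in a subdivision of $K_4$. Indeed, take a cycle through $v$ that avoids $u$, and three paths from $u$ to this cycle that share only $u$. One of the paths can be taken to be $uv$.

Suppose that two pieces are 3-connected. Each piece between them has a cycle through its two marker edges, so a 2-sum of the two pieces is a minor of the block. Hence so is $K_4\oplus K_4$, a contradiction.

Finally, two disjoint cycles of $H$ would be joined by three disjoint paths, which would give a prism minor. □

We call $H$ the *core* of the block.

For a network $N$, let $R(N)$ be the set of $x\in[0,1]^{E(N)}$ such that $x(\delta(S))\ge k$ for every nonempty $S$ that contains no terminal. A *terminal cut* is a cut that separates the terminals. Let $\Lambda(x)$ be the least value of a terminal cut. Given $w$, put

$$g(\lambda)=\min\{wx: x\in R(N),\ \Lambda(x)\ge\lambda\}.$$

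This function is convex and nondecreasing. It is constant for $\lambda\le0$, and infinite exactly when $\lambda$ exceeds the least size of a terminal cut.

Suppose that $N$ is composed of $N_1$ and $N_2$. In a parallel composition, $R(N)=R(N_1)\times R(N_2)$ and $\Lambda=\Lambda_1+\Lambda_2$. In a series composition, $R(N)$ is the part of this product where $\Lambda_1+\Lambda_2\ge k$, and $\Lambda=\min\{\Lambda_1,\Lambda_2\}$. Thus $g(\lambda)$ is the minimum of $g_1(\lambda_1)+g_2(\lambda_2)$ subject, respectively, to

$$\lambda_1+\lambda_2=\lambda,\tag{3}$$

or to

$$\lambda_1\ge\lambda,\qquad\lambda_2\ge\lambda,\qquad\lambda_1+\lambda_2\ge k.\tag{4}$$

**Lemma 2.2.** *On its domain, $g$ is affine between consecutive integers. For integer $\lambda$, the value $g(\lambda)$ is attained by a 0–1 vector.*

**Proof.** This is clear for one edge, and we proceed by induction. Each of (3) and (4), with integer bounds on $\lambda,\lambda_1,\lambda_2$, defines an integral polytope. For (3) this is immediate. A vertex at which all three inequalities (4) are tight is $(h,h,h)$. At any other vertex, the tight inequalities form a forest on the three variables, and each component contains a variable at a bound.

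An optimal triple is therefore a convex combination of feasible integer triples in the smallest integer box containing it. Since $g_1+g_2$ is affine on that box, both assertions follow. □

Taking $\lambda=k$ shows that $P(N,k)$ is integral, as proved in [10]. To handle a core, we also need affine upper bounds on $(\Lambda(x)-t)^+$.

**Definition 2.1.** For an integer $t\ge0$, the *$t$-forms* of a network are the following affine functions.

(i) For a single edge $f$, the 0-form is $x(f)$, and the $t$-form is $0$ when $t\ge1$.

(ii) In a parallel composition, they are the sums of a $t_1$-form of $N_1$ and a $t_2$-form of $N_2$, where $t_1+t_2=t$.

(iii) In a series composition, let $K_i$ range over the terminal cuts of $N_i$. The $t$-forms are:

- the $t$-forms of $N_1$ and of $N_2$;
- if $t<h$, the functions $x(K_i)-t+\ell(x)$, where $\ell$ is a $(k-t)$-form of $N_{3-i}$;
- if $t=h$, the functions $\frac12(x(K_1)+x(K_2))-h$.

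For a bundle $B$ of parallel edges, for example, $x(B\setminus J)$ is a $t$-form whenever $J\subseteq B$ and $|J|=t$. Let $\Pi_t(x)$ be the least value of a $t$-form at $x$. Induction gives

$$\Pi_t(x)\ge(\Lambda(x)-t)^+\qquad(x\in R(N)).\tag{5}$$

For the last two kinds of forms, nonnegativity follows from $\Lambda_1+\Lambda_2\ge k$.

**Lemma 2.3.** *Let $a\le b$ be subgradients of $g$ at an integer $t\ge0$. Then every $x\in R(N)$ satisfies*

$$wx\ge g(t)+a(\Lambda(x)-t)+(b-a)\Pi_t(x).$$

**Proof.** Write $L=\Lambda(x)-t$ and $\Pi=\Pi_t(x)$. By linearity in $\xi$, the assertion implies, for two subgradients $a,b$ in either order,

$$wx\ge g(t)+b\xi+a(L-\xi)\qquad(L-\Pi\le\xi\le\Pi).\tag{6}$$

By (5), this range of $\xi$ contains $0$.

We use induction. For a single edge, $\Pi=L^+$, and the assertion follows from $wx\ge g(\Lambda(x))$. For a composition, choose nonnegative integers $t_1,t_2$ that are optimal in (3) or (4) for $\lambda=t$. Define $L_i,\Pi_i$ from $N_i$ and $t_i$.

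In the parallel case, $a$ and $b$ are subgradients of $g_i$ at $t_i$. Moreover, $L=L_1+L_2$ and $\Pi\le\Pi_1+\Pi_2$. Adding the two inductive inequalities proves the assertion.

In the series case, linear programming duality gives $p_0,p_1,p_2\ge0$ such that $p_1+p_2=a$ and $p_i+p_0$ is a subgradient of $g_i$ at $t_i$. Here $p_i=0$ unless $t_i=t$, for $i=1,2$, and $p_0=0$ unless $t_1+t_2=k$. Choose $p'_0,p'_1,p'_2$ in the same way for $b$.

We claim that there are $\xi_i\in[L_i-\Pi_i,\Pi_i]$ such that $\xi_i=\Pi$ whenever $t_i=t$, and

$$0\le\xi_1+\xi_2\le L_1+L_2\qquad\text{if }t_1+t_2=k.$$

If $t_i=t$, then $0\le\Pi\le\Pi_i$, so the prescribed value is in range. Suppose that $t_1+t_2=k$, so that $L_1+L_2\ge0$.

- If neither $t_i$ equals $t$, take $\xi_1=\xi_2=0$.
- If both do, then $t=h$, and $2\Pi\le L_1+L_2$ by Definition 2.1.
- If, say, $t_1=t<t_2$, then $t<h$ and $\Pi\le L_1+\Pi_2$. Take $\xi_2=\max\{L_2-\Pi_2,-\Pi\}$.

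This proves the claim. Apply (6) to both parts. Since $L_i\ge L$ when $t_i=t$, we get

$$wx-g(t)\ge\sum_{i=1}^2\big[(p_i'+p_0')\xi_i+(p_i+p_0)(L_i-\xi_i)\big]\ge b\Pi+a(L-\Pi).\qquad\square$$

Now let $G$ be a block with core $H=(U,A)$. Put

$$D(H)=\{\lambda\in\mathbb R_+^A:\lambda(\delta(S))\ge k\text{ for all }\emptyset\ne S\subsetneq U\}.$$

A vector $x$ belongs to $P(G,k)$ if and only if its restriction to each $N_e$ is in $R(N_e)$ and $(\Lambda_e(x))_{e\in A}\in D(H)$. Let $g_e$ be the function associated with $N_e$, and put

$$\Phi(\lambda)=\sum_{e\in A}g_e(\lambda_e).$$

Then the minimum of $wx$ over $P(G,k)$ is the minimum of $\Phi$ over $D(H)$. By Lemma 2.2, its minimum over $k\mathrm{ECSP}(G)$ is the minimum of $\Phi$ over the integer points of $D(H)$.

## 3. Structural properties

The first lemma is a standard uncrossing argument; compare [9] and [11, Lemma 3.1]. It holds in any graph.

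**Lemma 3.1.** *Let $\lambda\ge0$, and let $W_1,\dots,W_m$ be disjoint tight sets with no violated subset. If some set is violated, then some violated set splits no $W_i$. In particular, no set is violated if the $W_i$ partition the nodes and $m\le3$.*

**Proof.** Let a violated set $S$ split $W_i$. Since $\overline S$ is violated, $S\cup W_i$ is a proper subset of the nodes. Since $\lambda(\delta(S\cap W_i))\ge k$, it is violated. Repeat this step.

If at most three sets partition the nodes, a proper union of them is one of the sets or the complement of one. □

From now on, $H=(U,A)$ is a core. A *tree set* is a proper subset of $U$ that induces a tree. Since $H$ has no two disjoint cycles, any cut with two connected shores has a tree set as a shore.

**Definition 3.1.** Let $\mathcal W$ be a partition of $U$ into tree sets, called *classes*. Let $T$ be the set of edges inside the classes. A *sharing* of $\lambda\in\mathbb R^A_+$ gives each edge $e=uv$ two real *shares* $y_{e,u},y_{e,v}\le\lambda_e$ such that

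$$y_{e,u}+y_{e,v}\le k\quad(e\in T),\qquad y(v):=\sum_{e\in\delta(v)}y_{e,v}\ge k\quad(v\in U).$$

**Lemma 3.2.** (i) *If $\lambda$ has a sharing, no subset of a class is violated.*

(ii) *Every integer $\lambda\in D(H)$ has an integer sharing of the following kind. The shares of $e$ sum to $k$ if $e\in T$ and $\lambda_e>h$. Otherwise both equal $\lambda_e$.*

**Proof.** (i) A nonempty subset $X$ of a class spans at most $|X|-1$ edges. Hence

$$\lambda(\delta(X))\ge\sum_{v\in X}y(v)-k(|X|-1)\ge k.\tag{7}$$

(ii) Only the shares on the forest $\{e\in T:\lambda_e>h\}$ remain to be chosen. Root each of its components and proceed from the leaves.

Let $e=vp$ join $v$ to its parent, and let $s_v$ be the sum of the other shares at $v$. Put

$$y_{e,p}=\min\{s_v,\lambda_e\},\qquad y_{e,v}=k-y_{e,p}.$$

Then $y(v)\ge k$.

Inductively, there is a set $X_v$, consisting of $v$ and some of its descendants, such that $s_v\ge\lambda(\delta(X_v)\setminus\{e\})$. To obtain it, add to $v$ the sets $X_c$ of the children $c$ with $s_c<\lambda_{cv}$. It follows that $s_v+\lambda_e\ge k$. As also $2\lambda_e>k$, we have $y_{e,v}\le\lambda_e$. At a root $v$, the same construction gives $y(v)\ge\lambda(\delta(X_v))\ge k$. □

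**Definition 3.2.** An *odd configuration* consists of a partition $\mathcal W$ as above, a cycle $C$ with $|C\setminus T|$ odd, and numbers $\eta_{e,v}\in\frac12\mathbb Z\cap[0,k]$ such that, for each $e=uv$:

(i) $\eta_{e,u}=\eta_{e,v}$ if $e\notin T$, and $\eta_{e,u}+\eta_{e,v}=k$ if $e\in T$;

(ii) these two numbers are fractional if and only if $e\in C$.

Its *center* is the vector $\tau$ given by $\tau_e=\max\{\eta_{e,u},\eta_{e,v}\}$. A node $v$ is *free* if $\eta(v)\ne k$.

**Lemma 3.3.** *Let $\tau$ be the lexicographically least minimizer of $\Phi$ over $D(H)$. If $\tau$ is not integral, it is the center of an odd configuration with the following properties.*

(a) *$\eta$ is a sharing of $\tau$, and every tight cut has a shore contained in a class.*

(b) *A free node forms a class by itself, is not on $C$, and belongs to no tight tree set.*

(c) *If $e\notin T$ has no free end, then $\tau_e<h$.*

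**Proof.** Since $\Phi$ is nondecreasing, no coordinate of $\tau$ can be lowered within $D(H)$. By Lemma 2.2 and the choice of $\tau$, we also have

$$\text{if }d\text{ vanishes on the integer coordinates of }\tau\text{ and }\tau\pm d\in D(H),\text{ then }d=0.\tag{8}$$

A tight set induces a connected graph, since otherwise its cut would have value at least $2k$. Thus every tight cut has a tree set as a shore. We distinguish two cases.

*Case 1: $U$ has a partition into two or three tight tree sets.* Let $\mathcal W$ be this partition.

*Case 2: there is no such partition.* Consider tight tree sets $W,W'$, neither containing the other, that intersect or are joined by an edge of value at least $h$.

If $W\cup W'=U$, then $W$ and $\overline W$ are tight tree sets, contrary to our assumption. So $W\cup W'\ne U$, and both $W\cup W'$ and $W'\setminus W$ are tight. The complement of $W\cup W'$ is not a tree set, for it would form an excluded partition with $W$ and $W'\setminus W$. Hence $W\cup W'$ is a tight tree set.

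The maximal tight tree sets are therefore disjoint, and every edge between two of them has value less than $h$. Let $\mathcal W$ consist of these sets and the remaining singletons.

In either case, a nonnegative vector close enough to $\tau$ belongs to $D(H)$ if it has a sharing and the tight classes remain tight. This follows from Lemma 3.2(i), together with Lemma 3.1 in Case 1.

For $e\notin T$, let both shares be $\tau_e$. For $e=uv$ inside a class $W$, let $W_u\ni u$ and $W_v\ni v$ be the two parts left by deleting $e$. Put

$$\eta_{e,u}=\tau([W_v,\overline W]),\qquad\eta_{e,v}=\tau([W_u,\overline W]).$$

These shares sum to $k$. They are at most $\tau_e$, by the cut inequalities for $W_u$ and $W_v$. Moreover, $\eta(v)=k$ on the tight classes and $\eta(v)>k$ elsewhere. So $\eta$ is a sharing. As $\tau_e$ cannot be lowered, it equals the larger share of $e$.

Let $C$ be the nonempty set of edges with fractional shares. Consider a perturbation of the shares on $C$ that changes the two shares of an edge equally outside $T$ and oppositely on $T$. Suppose that it preserves $\eta(v)$ at all non-free nodes.

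Let each $\tau_e$ follow its larger share. This is a linear change, because the two shares of an edge of $C\cap T$ are distinct. Small multiples of either sign keep us in $D(H)$. By (8), the perturbation is zero.

There is one variable for each edge of $C$, and one equation for each non-free node incident with $C$. Thus $|C|$ is at most the number of these nodes. Each of them meets at least two edges of $C$, since its shares have an integer sum. It follows that $C$ is a union of disjoint cycles with no free node. Hence it is a single cycle.

Traverse $C$, recording the share of each edge at the end where it is entered. Modulo 1, this number changes sign after an edge outside $T$, and is unchanged after an edge of $T$. The perturbations obey the same rule. Since there is no nonzero perturbation, $|C\setminus T|$ is odd. Consequently all shares on $C$ are congruent to $\frac12$ modulo 1.

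In particular, $\tau(A\setminus T)$ is not an integer. In Case 1 it would be $2h$ or $3h$. So Case 2 holds, and (a)–(c) follow. □

**Theorem 3.4.** *Fix an even $k\ge2$. A graph $G$ belongs to $\mathcal H$ if and only if $P(G',k)$ is half-integral for every $G'$ obtained from $G$ by adding parallel edges.*

**Proof.** Suppose that $G\in\mathcal H$. It is enough to consider a block of $G'$ that has a core. Given an extreme point, choose $w$ for which it is the unique optimum. By Lemma 3.3, $\Phi$ has a half-integral minimizer $\tau$. By Lemma 2.2, each $g_e(\tau_e)$ is attained by a 0–1 vector or by the midpoint of two such vectors. Hence the extreme point is half-integral.

For the converse, we give a point satisfying (2) on each excluded minor.

On the prism with triangles $pqr$ and $p'q'r'$, let $\varepsilon=1$ if $3$ divides $h$, and $\varepsilon=0$ otherwise. Put $\theta=(h-\varepsilon)/3$ and use these values.

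| Edges | $pr$ | $qr,\ p'r',\ q'r'$ | $pq,\ p'q'$ | $qp',\ rq'$ | $pr'$ |
|---|---|---|---|---|---|
| Value | $h+\varepsilon$ | $h$ | $\theta$ | $h-\theta$ | $h-\theta-\varepsilon$ |

Both triangles are tight and have no violated subset, so Lemma 3.1 gives feasibility. Once the integer values are fixed, tightness of $\{p\},\{q\},\{p'\},\{q'\}$ and $\{p,q,r\}$ forces the value $\theta\notin\frac12\mathbb Z$ on $pq$.

On $K_4\oplus K_4$, use these values.

| Edges | $sp$ | $pq,\ tp,\ tp',\ tq'$ | $sq$ | $tq$ | $sp',\ sq'$ | $p'q'$ |
|---|---|---|---|---|---|---|
| Value | $k-1$ | $h$ | $\frac12$ | $h-\frac12$ | $\frac14$ | $h-\frac14$ |

Lemma 3.1 applies to $\{s,p,q\}$ and $\{t,p',q'\}$. Once the integer values are fixed, tightness of $\{s\},\{q\}$ and $\{s,p,q\}$ forces the values of $sp'$ and $sq'$ to sum to $\frac12$. Tightness of $\{p'\}$ and $\{q'\}$ makes them equal.

Now let $G$ have one of these minors. Choose connected branch sets that partition $V$, and one edge of $G$ for each edge of the minor. Replace every edge of $G$ by $k$ copies. Fix at 1 the copies inside the branch sets, and at 0 the copies of the other unchosen edges. For each chosen edge whose value is an integer, fix its copies at 0 or 1 with that total.

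These conditions and the listed tight cuts define a nonempty face of $P(G',k)$. The face contains no half-integral point. □

## 4. A complete description of the polytope

Let $G$ be a block with core $H$, and take an odd configuration with center $\tau$. Choose $\Delta\ge0$ and node weights $\nu,\pi$ such that

$$0\le\pi_v\le\min\{\nu_v,\Delta\},\qquad\pi_v=\Delta\text{ on }C,\qquad\nu_v=0\text{ if }v\text{ is free}.\tag{9}$$

For $e=uv$, put $\rho_e=|\pi_u-\pi_v|$ and define $\alpha_e,\beta_e$ as follows.

| Type of edge | $\alpha_e$ | $\beta_e$ |
|---|---|---|
| I: $e\notin T$ | $\nu_u+\nu_v-\rho_e$ | $\nu_u+\nu_v+\rho_e$ |
| II: $e\in T$ and $\eta_{e,u}>h$ | $\nu_u-\nu_v-\rho_e$ | $\nu_u-\nu_v+\rho_e$ |
| III: $e\in T$ and $\tau_e=h$ | $\nu_u+\nu_v-\rho_e$ | $\lvert\nu_u-\nu_v\rvert+\rho_e$ |

We require $\alpha_e\ge0$, which is automatic for types I and III. If $\alpha_e\le\beta_e$, put $(a_e,b_e)=(\alpha_e,\beta_e)$. Otherwise $e$ has type III, and we let $a_e=b_e$ be any number in $[\beta_e,\alpha_e]$. Note that $a_e=b_e$ on $C$.

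For each $e\in A$, choose a terminal cut $K_e$ of $N_e$. For each $e\notin C$, choose a $\tau_e$-form $\ell_e$ of $N_e$. We call

$$\sum_{e\in A}a_e\big(x(K_e)-\tau_e\big)+\sum_{e\in A\setminus C}(b_e-a_e)\,\ell_e(x)\ge\Delta\tag{10}$$

a *weighted odd cycle inequality*.

Suppose, for instance, that the networks are bundles, $T=\emptyset$, $\Delta=1$, and $\nu=\pi$ is the indicator of a set $X$. With the forms described after Definition 2.1, (10) becomes

$$x(E(X))+x(\delta(X)\setminus F)\ge\frac{k|X|-|F|+1}{2},$$

where $E(X)$ is the set of edges inside $X$ and $F\subseteq\delta(X)$ has odd size. This is an $F$-partition inequality [3,19].

Put $\psi_e(t)=a_et+(b_e-a_e)t^+$. This function is nondecreasing.

**Lemma 4.1.** *Every integer $\lambda\in D(H)$ satisfies $\sum_e\psi_e(\lambda_e-\tau_e)\ge\Delta$. Consequently, (10) is valid for $k\mathrm{ECSP}(G)$.*

**Proof.** Take the sharing $y$ of Lemma 3.2(ii), and put $d=y-\eta$. The two $y$-shares of every edge have an even sum. The two $\eta$-shares have an integer sum, which is odd exactly on $C\setminus T$. For $e=uv\notin C$, let $o_e\in\{0,1\}$ be the common parity of $d_{e,u}$ and $d_{e,v}$. On $C$, put $o_e=0$.

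For $0<s\le\Delta$, the set $X=\{v:\pi_v\ge s\}$ contains all nodes of $C$ and no free node. Thus $d(v)\ge0$ on $X$. The edges inside $X$ make an odd total contribution to $\sum_{v\in X}d(v)$. Therefore

$$\sum_{v\in X}d(v)+\sum_{e\in\delta(X)}o_e$$

is odd, and so is at least 1. Integrating over $s$ and using (9), we obtain

$$\sum_{e=uv\in A}\big(\nu_ud_{e,u}+\nu_vd_{e,v}+\rho_eo_e\big)\ge\Delta.$$

We check that the term of $e$ is at most $\psi_e(t)$, where $t=\lambda_e-\tau_e$. In each case we use $o_e\le|d_{e,u}|$.

- For type I, $d_{e,u}=d_{e,v}=t$, which gives the bound.
- For type II, $d_{e,v}\le-d_{e,u}$ and $d_{e,u}\le t$. The term is at most $\psi_e(d_{e,u})\le\psi_e(t)$.
- For type III with $t\le0$, we have $d_{e,u}=d_{e,v}=t$. The term is at most $\alpha_et\le a_et$.
- For type III with $t>0$, we have $d_{e,v}=-d_{e,u}$ and $|d_{e,u}|\le t$. The term is at most $\beta_et\le b_et$.

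For an integer point $x$ of $P(G,k)$, apply this to $\lambda_e=\Lambda_e(x)$. Since $x(K_e)\ge\lambda_e$, inequality (10) follows from (5). □

The next lemma is the main step. It constructs an integer point and an inequality that certifies its optimality.

**Lemma 4.2.** *For the configuration of Lemma 3.3, the parameters of (10) can be chosen so that:*

(i) *$a_e$ and $b_e$ are subgradients of $g_e$ at $\tau_e$ for every $e$;*

(ii) *some integer $z\in D(H)$ satisfies $\Phi(z)=\Phi(\tau)+\Delta$.*

*The vector $z$ differs from $\tau$ by $\pm\frac12$ on $C$, by $\pm1$ on one possibly empty path, and nowhere else.*

**Proof.** A *move* on $e=uv$ is a change $m=(m_u,m_v)$ of its two shares. We allow $(1,1)$ and $(-1,-1)$ for type I. We allow $(1,-1)$ and $(-1,1)$ for types II and III, and also $(-1,-1)$ for type III.

A move is *up* or *down* according as a small positive multiple of it raises or lowers the maximum of the two shares. Let $g_e^-$ and $g_e^+$ be the left and right derivatives of $g_e$ at $\tau_e$. The cost $c(m)$ is $g_e^+$ for an up move and $-g_e^-$ for a down move. We discard moves of infinite cost, and down moves with $\tau_e=0$.

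Consider a nonnegative combination of moves that decreases $\eta(v)$ at no non-free node. Change each $\tau_e$ by the total weight of its up moves minus that of its down moves. After scaling by a small positive number, the new shares form a sharing of the new vector. This vector belongs to $D(H)$ by Lemmas 3.2(i) and 3.3(a).

Since $g_e^-\le g_e^+$, the change in $\Phi$ is at most the cost of the scaled combination. That cost is therefore nonnegative. By Farkas' lemma, there is $\nu^0\ge0$, vanishing on the free nodes, such that

$$\bar c(m):=c(m)-m_u\nu_u^0-m_v\nu_v^0\ge0$$

for every move. The two moves on an edge of $C$ are opposite and have opposite costs. Hence both have $\bar c(m)=0$.

Form a digraph on $U\times\{1,-1\}$ and a sink $\omega$. A move $m$ on $uv$ gives the two arcs

$$(u,-m_u)\to(v,m_v),\qquad(v,-m_v)\to(u,m_u),$$

each of length $\bar c(m)$. For every $v$, add an arc $(v,1)\to\omega$ of length $\nu_v^0$. For every free $v$, also add $(v,-1)\to\omega$ of length 0. The sources are the pairs $(v,\pm1)$ with $v$ on $C$. Let $\Delta$ be the distance from the sources to $\omega$.

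**Claim 1.** *With this $\Delta$, the other parameters can be chosen to satisfy* (i).

**Proof.** Let $q(v,\varepsilon)$ be the smaller of $\Delta$ and the distance from the sources to $(v,\varepsilon)$. Put

$$\pi_v=\Delta-\frac{q(v,1)+q(v,-1)}2,\qquad\nu_v=\nu_v^0+\frac{q(v,1)-q(v,-1)}2.$$

Both values of $q$ are 0 on $C$, and both are $\Delta$ at a free node. Also, $\nu_v-\pi_v=\nu_v^0+q(v,1)-\Delta\ge0$. Thus (9) holds.

The function $q$ increases along an arc by at most its length. Applied to the two arcs of a move $m$ on $e=uv$, this gives

$$c(m)\ge m_u\nu_u+m_v\nu_v+\rho_e.$$

For each of the three types, these inequalities say that $g_e^-\le\alpha_e$ and $\beta_e\le g_e^+$. The bounds also hold where moves were discarded, since $g_e^-=0$ when $\tau_e=0$. In particular, $\alpha_e\ge0$.

If $\alpha_e\le\beta_e$, both numbers are subgradients. Otherwise take $a_e=b_e=\max\{\beta_e,g_e^-\}$. □

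Among the shortest paths from the sources to $\omega$, choose one with the fewest arcs:

$$(v_0,\varepsilon_0),\dots,(v_r,\varepsilon_r),\omega.$$

Only its first pair lies over a node of $C$, and only its last pair can lie over a free node.

**Claim 2.** *The nodes $v_0,\dots,v_r$ are distinct.*

**Proof.** The walk $v_1,\dots,v_r$ lies in the forest obtained by deleting the nodes of $C$. If it repeats a node, it contains three consecutive nodes $u,v,u$.

The two visits to $u$ have opposite signs. So the two moves used on $e=uv$ agree at $u$ and differ at $v$. They must be $(-1,1)$ and $(-1,-1)$, and the first visit must be $(u,1)$. Their total length is

$$g_e^+-g_e^-+2\nu_u^0\ge\nu_u^0.$$

Going directly from $(u,1)$ to $\omega$ contradicts the choice of the path. □

Because $|C\setminus T|$ is odd, we can choose one move on each edge of $C$ so that the moves cancel at every node except $v_0$, where both equal $\varepsilon_0$. Add half of each of these moves to $\eta$, and then add the moves of the path. Call the result $y$, and put $z_e=\max\{y_{e,u},y_{e,v}\}$.

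Both $y$ and $z$ are integral, and $z\ge0$. We have $y(v)=\eta(v)$ except that $y(v_r)=\eta(v_r)+\varepsilon_r$. If $\varepsilon_r=-1$, then $v_r$ is free and $\eta(v_r)$ is an integer greater than $k$. Hence $y$ is a sharing of $z$.

No edge is moved twice. By Lemma 2.2,

$$\Phi(z)-\Phi(\tau)=\sum_{m\text{ on the path}}\bar c(m)+\varepsilon_r\nu^0_{v_r}=\Delta.$$

It remains to check the cuts that were not tight for $\tau$.

**Claim 3.** $z\in D(H)$.

**Proof.** Refine $\mathcal W$ by cutting every edge of $T$ that received the move $(-1,-1)$. For the rest of the proof, a class is a set of this refined partition. Let $W_0$ be the class of $v_r$, and put $d=z-\tau$.

For both $\eta$ and $y$, the shares of an edge inside a class sum to $k$, and the shares of any other edge equal its value. Summing shares over a class, we find that every class other than a free node is tight for $\tau$, and that

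$$d(\delta(W))=0\quad(W\ne W_0),\qquad d(\delta(W_0))=\varepsilon_r.\tag{11}$$

An edge between different classes with no free end has $z_e\le h$. For the edges just cut, this holds because $z_e=h-1$. For the others, it follows from Lemma 3.3(c). On an edge with a free end, $d$ vanishes, unless that end is $v_r$ and the edge is the last one of the path. In that case $d_e=\varepsilon_r$.

Suppose that $z$ has a violated set. By Lemmas 3.1 and 3.2(i), there is one that splits no class except possibly $W_0$. Pass to a component of this set, and then to a component of the complement. This preserves both properties and makes both shores connected. So there is a violated tree set $S$ that splits no class except possibly $W_0$. Choose $S$ minimal.

Let $e$ be an edge inside $S$ that joins different classes. Deleting it divides $S$ into sets $S_1,S_2$, neither of which is violated, by minimality. Since

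$$z(\delta(S))=z(\delta(S_1))+z(\delta(S_2))-2z_e<k,$$

we have $z_e>h$. Thus every such edge has a free end. At least one exists, since no subset of a class is violated. Hence $S$ contains a free node.

Let $X\subseteq S$ be a union of classes. Sum (11) over these classes, and subtract twice the change on the edges between them. This gives $d(\delta(X))=0$ if $W_0\not\subseteq X$, and $d(\delta(X))=\pm1$ otherwise.

If $S$ does not split $W_0$, take $X=S$. As $z(\delta(S))\le k-1$, we have $\tau(\delta(X))\le k$.

If $S$ splits $W_0$, then $v_r$ is not free and $z(\delta(W_0))=k+1$. Take $X=S\setminus W_0$. Then

$$\tau(\delta(X))=z(\delta(X))\le z(\delta(S))+z(\delta(W_0))-z(\delta(W_0\setminus S))\le k.$$

In both cases, $X$ is tight for $\tau$ and induces a forest. It is therefore a tight tree set containing a free node, contrary to Lemma 3.3(b). □

This proves (ii), and with it the lemma. □

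**Theorem 4.3.** *Let $k$ be even and $G\in\mathcal H$. Then $k\mathrm{ECSP}(G)$ is given by (1), (2) and the weighted odd cycle inequalities of the blocks of $G$ that have a core.*

**Proof.** By Section 2, we may assume that $G$ is a $k$-edge connected block with a core. The inequalities are valid by Lemma 4.1.

Let $x$ satisfy them, and let $w$ be arbitrary. It suffices to find a $k$-edge connected spanning subgraph of weight at most $wx$. Let $\tau$ be as in Lemma 3.3. If $\tau$ is integral, Lemma 2.2 gives such a subgraph.

Otherwise apply Lemma 4.2. In (10), choose each $K_e$ and each $\ell_e$ to have the least possible value at $x$. Apply Lemma 2.3 to $N_e$ for $e\notin C$. For $e\in C$, use the subgradient inequality for $g_e$ at $\tau_e$. Adding gives

$$\begin{aligned}
wx&\ge\Phi(\tau)+\sum_{e\in A}a_e\big(x(K_e)-\tau_e\big)+\sum_{e\notin C}(b_e-a_e)\ell_e(x)\\
&\ge\Phi(\tau)+\Delta=\Phi(z).
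\end{aligned}$$

By Lemma 2.2, $\Phi(z)$ is the weight of a $k$-edge connected spanning subgraph. □

No family with bounded integer coefficients can replace (10).

**Theorem 4.4.** *Let $n\ge2$ and $k=2n+2$. Let $G$ be the wheel with $2n+3$ spokes in which each rim edge is replaced by $k+1$ copies. Then $k\mathrm{ECSP}(G)$ is full-dimensional and has a facet with two nonzero coefficients of ratio $2^{n-1}$.*

**Proof.** The polytope is full-dimensional because $G$ is $(k+1)$-edge connected. Denote the hub by $r$ and the rim nodes, in order, by $v_0,v_0',\dots,v_n,v_n',p$. Put $e_i=v_iv_i'$ and $f_i=v_{i-1}'v_i$. We identify an edge of the core with its unit vector.

Let $z^0$ be 1 on the spokes, $h-1$ on the $e_i$, and $h$ on the other rim edges. Then

$$\tau=z^0+\tfrac12(e_0-rv_0-rv_0')$$

is the center of an odd configuration with $T=\{f_1,\dots,f_n\}$ and $C=rv_0v_0'$. Its only free node is $p$.

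Take $\Delta=1$, and let $\nu=\pi$ be $1$ at $r$, $2^{-i}$ at $v_i$ and $v_i'$, and 0 at $p$. For each of the two rim bundles at $p$, use the $h$-form that omits a fixed set of $h$ copies. In the resulting inequality (10), the spokes at $v_i,v_i'$ and all copies of $e_i,f_i$ have coefficient $2^{1-i}$, for $i\ge1$.

For $1\le i<n$, consider the four vectors

$$z^0-rv_i'+e_i,\qquad z^0-rv_i'+f_{i+1}+e_{i+1},$$

$$z^0-rv_i+e_i,\qquad z^0-rv_i+e_i-f_{i+1}+e_{i+1}.$$

They belong to $D(H)$, as does $z^0$. To see this, let the shares equal the edge values, except that $f_{i+1}$ has share $h-1$ at $v_{i+1}$ in the second vector. Every node receives at least $k$, and the shares of every edge sum to at most $k$. So (7) holds for all tree sets, which suffices.

Every subgraph that has one of these multiplicity vectors and uses the fixed copies at $p$ satisfies (10) with equality. Let $cx\ge c_0$ define a facet containing all these subgraphs. Exchanging copies shows that $c$ is constant on each bundle $e_i$ and $f_i$.

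The first two vectors give $c(e_i)=c(f_{i+1})+c(e_{i+1})$. The last two give $c(f_{i+1})=c(e_{i+1})$. Hence $c(e_1)=2^{n-1}c(e_n)$. Inequality (10) is a nonnegative combination of such facet inequalities, so one of them has $c(e_1)\ne0$. □

## 5. Edges of large multiplicity

In the *binary version* of the $k$ECSP, each input edge has a rational weight and a number of available copies. These numbers and $k$ are written in binary. A solution specifies how many copies of each edge are used.

**Theorem 5.1.** *For even $k$, the binary version is solvable in polynomial time on $\mathcal H$.*

**Proof.** The blocks, cores and networks can be found in polynomial time. Represent the copies of an input edge by one bounded variable. Linear programs over $R(N_e)$ and $D(H)$, with constraints $\Lambda_e(x)\ge\lambda_e$, can then be solved in polynomial time, since their separation problems are minimum cut problems [18].

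A sequence of such programs gives the vector $\tau$ of Lemma 3.3. If it is integral, put $z=\tau$.

Otherwise, list the polynomially many minimum cuts of $(H,\tau)$ to obtain $\mathcal W$, $\eta$ and $C$. The derivatives $g_e^\pm$ are differences of values of $g_e$ at consecutive integers. One linear system gives $\nu^0$, and one shortest path computation gives $z$. By Lemmas 4.1 and 4.2, $z$ minimizes $\Phi$ over the integer points of $D(H)$.

Finally, $\{x\in R(N_e):\Lambda_e(x)\ge z_e\}$ is integral by Lemma 2.2. So is its image under summation of copies. An optimal extreme point of this image gives the solution on $N_e$. A block without a core needs only this last step, with $k$ in place of $z_e$. □

**Theorem 5.2.** *The binary version is NP-hard for even $k$ on planar graphs of treewidth at most 3.*

**Proof.** We use the simultaneous incongruences problem of Stockmeyer and Meyer [21]. Given $m_i\ge2$ and $0\le c_i<m_i$ for $i=1,\dots,N$, it asks for an integer $t$ with $t\not\equiv c_i\pmod{m_i}$ for all $i$.

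This is NP-hard with the moduli in unary. Indeed, assign the first primes to the variables of a 3SAT instance. Forbid all residues other than 0 and 1 modulo each prime. For each clause, forbid its falsifying residue modulo the product of its three primes.

Put $M=\prod_i m_i$ and $h=2M$. Take nodes $r_0,\dots,r_N$ and an edge $r_0r_N$. For each $i$, put $n=m_i+1$ and add a gadget consisting of:

- a path $v_0u_1v_1\cdots u_nv_nu_{n+1}$ with new inner nodes, where $v_0=r_{i-1}$ and $u_{n+1}=r_i$;
- the spokes $u_jr_i$ and $v_jr_{i-1}$ for $1\le j\le n$;
- two edges $f_i,f_i'$ joining $r_{i-1}$ and $r_i$, with $c_i+1$ and $m_i-2$ copies respectively.

Each $u_jv_j$ has $h$ copies, and each remaining edge has $k$ copies. Apart from parallel edges, a gadget is a subgraph of the join of an edge and a path. The whole graph is therefore planar and has treewidth at most 3. The paths together form a Hamilton path from $r_0$ to $r_N$.

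Consider the face of $P(G,k)$ on which, in every gadget:

- all copies of $f_i$ and of the edges $u_jv_j$ are used;
- the inner nodes are tight;
- the initial segments of the Hamilton path ending at $v_0,\dots,v_n$ are tight.

Minimizing the sum of the corresponding slacks decides whether this face has an integer point.

Let $x$ be such a point, with copies summed. Within a gadget, put $y_j=x(v_ju_{j+1})$. The degree equations give the values $h-y_{j-1}$ and $h-y_j$ to the spokes at $u_j$ and $v_j$. The cuts of two consecutive listed segments then differ by $2(y_j-y_{j-1})$. Thus all spokes of the gadget have a common integer value $s_i$, and $y_j=h-s_i$. With $t=h-x(r_0r_N)$, the segment equations become

$$t=m_is_i+c_i+1+x(f_i').\tag{12}$$

Since $0\le x(f_i')\le m_i-2$, the integer $t$ solves the incongruences.

Conversely, if there is a solution, there is one with $M\le t<2M$. Equation (12) determines $x(f_i')$ and an integer $s_i$ with $0\le s_i\le h/2$. Define the other values as above. All equations of the face hold, and it remains to check the cuts.

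The inner nodes of a gadget have degree $k$, and the edges between them have value at most $h$. As these nodes induce a path, no set of inner nodes is violated. Each gadget carries a flow of value $h+t$ from $r_{i-1}$ to $r_i$: send $h-2s_i$ along each $u_jv_j$ and saturate all other edges. A cut that splits $\{r_0,\dots,r_N\}$ separates the ends of two gadgets, or those of one gadget and of $r_0r_N$. Its value is at least $(h+t)+(h-t)=k$. □

## 6. Concluding remarks

For even $k$, excluding $K_4$ makes the cut relaxation integral for all multiplicities [10]. Excluding the prism and $K_4\oplus K_4$ is the exact condition for half-integrality. On this larger class, an optimal fractional solution on each core can be turned into an integer optimum along one cycle and one path, and the shortest path distances supply the missing inequalities.

Dirac [12] classified the possible cores. They are the wheels, $K_5$, $K_5$ minus an edge, and the graphs $K_{3,n}$ with any edges added inside the side of size three. Our proofs do not use this list.

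Two questions remain open here. The first is the case of odd $k$, where Lemma 2.2 fails and the partition-type inequalities of [7,10] must enter. The second concerns Halin graphs. Apart from the wheels, they contain the prism as a minor, so Theorem 4.3 does not include the description in [1]. It would be interesting to extend that description to all even $k$ and all multiplicities.

## References

[1] F. Barahona, A.R. Mahjoub, On two-connected subgraph polytopes, Discrete Math. 147 (1995) 19–34.

[2] M. Barbato, R. Grappe, M. Lacroix, E. Lancini, Box-total dual integrality and edge-connectivity, Math. Programming 197 (2023) 307–336.

[3] F. Bendali, I. Diarrassouba, A.R. Mahjoub, M. Didi Biha, J. Mailfert, A branch-and-cut algorithm for the $k$-edge connected subgraph problem, Networks 55 (2010) 13–32.

[4] G. Borradaile, B. Zheng, A PTAS for three-edge connectivity in planar graphs, arXiv:1611.03889, 2016.

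[5] S.C. Boyd, W.R. Pulleyblank, Optimizing over the subtour polytope of the travelling salesman problem, Math. Programming 49 (1991) 163–187.

[6] X. Chen, G. Ding, W. Zang, The box-TDI system associated with 2-edge connected spanning subgraphs, Discrete Appl. Math. 157 (2009) 118–125.

[7] S. Chopra, The $k$-edge connected spanning subgraph polyhedron, SIAM J. Discrete Math. 7 (1994) 245–259.

[8] M. Conforti, S. Fiorini, K. Pashkovich, Cut dominants and forbidden minors, arXiv:1502.07714, 2015.

[9] G. Cornuéjols, J. Fonlupt, D. Naddef, The traveling salesman problem on a graph and some related integer polyhedra, Math. Programming 33 (1985) 1–27.

[10] M. Didi Biha, A.R. Mahjoub, $k$-edge connected polyhedra on series–parallel graphs, Oper. Res. Lett. 19 (1996) 71–78.

[11] M. Didi Biha, A.R. Mahjoub, The $k$-edge connected subgraph problem I: Polytopes and critical extreme points, Linear Algebra Appl. 381 (2004) 117–139.

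[12] G.A. Dirac, Some results concerning the structure of graphs, Canad. Math. Bull. 6 (1963) 183–210.

[13] R.J. Duffin, Topology of series–parallel networks, J. Math. Anal. Appl. 10 (1965) 303–318.

[14] J. Edmonds, E.L. Johnson, Matching: a well-solved class of integer linear programs, in: Combinatorial Structures and Their Applications, Gordon and Breach, 1970, pp. 89–92.

[15] S. Fiorini, M. Groß, J. Könemann, L. Sanità, Approximating weighted tree augmentation via Chvátal–Gomory cuts, in: Proceedings of SODA, 2018, pp. 817–831.

[16] J. Fonlupt, A.R. Mahjoub, Critical extreme points of the 2-edge connected spanning subgraph polytope, Math. Programming 105 (2006) 289–310.

[17] J. Fonlupt, D. Naddef, The traveling salesman problem in graphs with some excluded minors, Math. Programming 53 (1992) 147–172.

[18] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

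[19] A.R. Mahjoub, Two-edge connected spanning subgraphs and polyhedra, Math. Programming 64 (1994) 199–208.

[20] D. Pritchard, $k$-Edge-connectivity: approximation and LP relaxation, arXiv:1004.1917, 2010.

[21] L.J. Stockmeyer, A.R. Meyer, Word problems requiring exponential time, in: Proceedings of STOC, 1973, pp. 1–9.

[22] W.T. Tutte, Connectivity in Graphs, University of Toronto Press, 1966.

[23] S.I. Veselov, A.J. Chirkov, Integer program with bimodular matrix, Discrete Optim. 6 (2009) 220–222.
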